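\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\proofof}[1]{\bigskip\noindent\underline{\textbf{Proof of #1}}\par\nopagebreak}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1}}

\title{The Limits of Vertical Federated Sketching for Binary Regression: Exact Rates for the Logit and Probit Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vertical federated learning (VFL) fits a regression whose variables are stored at different sites. For linear models, Halverson et al.\ (2026) compress the $n$ records at every site with one shared $m$-row sketch and report the usual rate with $m$ in place of $n$. They propose extending the approach to generalized linear models, and we determine how far this extension can go. One site holds a binary response, and each of $K\ge2$ other sites holds a fixed number, at least two, of bounded features. The feature distribution is unknown, apart from a sufficiently small eigenvalue floor. Each site sends one message, which may reveal at most $m/n$ nats about any one subject to a server that knows the shared randomness. Over all such protocols, the minimax squared error has order $\min\{1,m^{-1}(n/m)^{d-2}\}$, where $d=K$ for the probit and complementary log-log links and $d=\min\{K,\lceil K/2\rceil+2\}$ for the logit link. No link given by an analytic distribution function with positive density has a better rate than the logit. The integer $d$ is exactly the order of the cross-site marginals needed to identify the coefficients. A noisy block sketch of polynomial features attains these rates. For $K\ge3$, a Gaussian sketch with the same noise loses one more factor of $n/m$, and it admits no uniformly consistent estimator if the sketching matrix is withheld from the server.
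\end{abstract}

\section{Introduction}

In vertical federated learning (VFL), several institutions hold different variables on the same subjects and wish to fit a joint model without pooling their records. \citet{halverson} recently proposed \emph{BayesVFLReg}, in which every site multiplies its data by a common $m\times n$ Gaussian matrix and sends the result to a server. Following \citet{zhou}, they measure privacy by the mutual information released per entry, of order $m/n$. For linear regression they state a contraction rate of the full-data form, with $m$ replacing $n$. The number of sites plays no role in that rate. Their article closes by proposing the same sketched representation as a route to generalized linear models.

We study the simplest such model,
\begin{equation}\label{eq:model}
\Pr(Y_i=1\mid X_i=x)=F\{\eta_\theta(x)\},\qquad \eta_\theta(x)=\theta_0+\sum_{j=1}^P\theta_jx_j,\qquad i=1,\dots,n,
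\end{equation}
where the distribution function $F$ specifies the link. The $P$ features are divided among $K$ sites, and a further site holds the response. The question is whether the rate $1/m$ survives, possibly after replacing the Gaussian sketch by another private message.

The closest minimax results concern differential privacy. \citet{amorino} privatize each component of each record separately. They show that the effective sample size for a joint moment loses one privacy factor per component. When each site may process its whole sample, \citet{chakraborty} treat the correlation between two sites, and \citet{auddy} treat two-site linear regression, with rates that are sharp up to logarithms for non-interactive protocols. These results give the cost of specified moments. They do not say which moments a nonlinear regression requires. For logistic regression, \citet{hardy} use a quadratic approximation of the loss in VFL, and \citet{huggins} construct approximate sufficient statistics from polynomial expansions. A fixed truncation leaves a bias, while the exact likelihood couples all $K$ feature sites. To our knowledge, the minimax rate for \eqref{eq:model} across many private sites has not been determined.

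\subsection{Our Proposal and Contributions}

Our main contribution is an identification theorem. Call the joint law of the variables at $d$ of the $K+1$ sites a \emph{$d$-site marginal}. Linear regression is identified by two-site marginals. Under the assumptions of Section~\ref{sec:assumptions} (bounded features, at least two per site, and an unknown design with a small eigenvalue floor), we prove that probit regression requires exactly the $K$-site marginals, while logistic regression requires exactly those of order
\[
d_K=\min\{K,\lceil K/2\rceil+2\}.
\]
We also prove that no analytic $F$ with $F'>0$ is identified at an order below $d_K$. The logit is therefore an optimal link for vertically partitioned data.

We then convert these orders into matching upper and lower bounds over all one-round protocols that leak at most $m/n$ nats per subject. The messages may be nonlinear and of any length. Each order beyond the second multiplies the squared error by $n/m$. With $K=3$ feature sites, uniform consistency already requires $m\gg\sqrt n$, and the Gaussian sketch with unit noise requires $m\gg n^{2/3}$.

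Two points about scope should be noted. First, we impose the bound $m/n$ on each subject, which is stronger than the average over entries used by \citet{halverson}. An average bound permits publishing $m$ complete records at fixed precision, which gives those subjects no protection. Our criterion is the mutual-information form of differential privacy of \citet{cuff}. Second, the general lower bound treats shared randomness as known to the server. It does not cover cryptographic protocols with secret keys.

Several ingredients come from earlier work. The logistic estimating function has the form used by \citet{tan} for doubly robust estimation; we apply it to a split of the sites into two halves. Deducing non-identification from the absence of moment conditions follows \citet{chamberlain}, who found a different special role for the logit in panel data. The reduction of difference equations to exponential solutions is in the spirit of \citet{lefranc}. Lemma~\ref{lem:info} adapts the expansion over subsets of sites in \citet{amorino}. Noisy block means were used for second moments by \citet{chakraborty} and \citet{auddy}, and \citet{fan} estimate higher moments of independent variables from fewer linear measurements than variables.

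Section~\ref{sec:method} defines the protocols and the estimator. Section~\ref{sec:theory} states the results, Section~\ref{sec:conclusion} discusses what remains open, and the Appendix contains the proofs.

\section{Vertical Federated Learning for Binary Regression}\label{sec:method}

Site $0$ holds $D_i^{(0)}=Y_i$, and site $k=1,\dots,K$ holds a block $D_i^{(k)}\in[-1,1]^{P_k}$ of $X_i$. We put $P_0=1$ and $P=P_1+\dots+P_K$. The records $D_i=(Y_i,X_i)$ are i.i.d. Throughout, $1\le m\le n$ are integers.

A \emph{one-round protocol} has a public seed that is independent of the data. Each site computes a message $M_k$ from its own $n$ records, the seed, and independent private randomness. The server sees the seed and all messages. We call the protocol \emph{private} if
\begin{equation}\label{eq:privacy}
I(D_i^{(k)};M_k)\le m/n
\end{equation}
for every value of the seed, every site $k$, every subject $i$, and every law under which the $n$ records of site $k$ are independent, not necessarily identically distributed. The following two steps define the protocol used for our upper bounds.

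\subsection{Step 1: Sketching Transformed Variables at Each Site}

Site $k$ applies a deterministic finite-dimensional map $\psi_k$ with $\|\psi_k\|\le1$ to each record. It stacks the results as the rows of $\Psi_k$ and sends
\begin{equation}\label{eq:sketch}
M_k=\bPhi\Psi_k+W_k.
\end{equation}
The matrices $W_k$ have independent $N(0,1)$ entries, as in the affine masking model of \citet{zhou}. We consider two shared matrices $\bPhi\in\R^{m\times n}$.
\begin{itemize}
\item \emph{Block sketch:} the rows are $b^{-1/2}$ times the indicators of $m$ disjoint groups of $b=\lfloor n/m\rfloor$ subjects.
\item \emph{Gaussian sketch:} the entries are i.i.d.\ $N(0,1/n)$, as in \emph{BayesVFLReg}.
\end{itemize}
Let $\phi_i$ be the $i$th column of $\bPhi$. For independent records, conditioning on the other records can only increase the information in \eqref{eq:privacy}. The Gaussian divergence formula then bounds it by $\|\phi_i\|^2/2$. Hence the block sketch is private. The Gaussian sketch satisfies \eqref{eq:privacy} outside an event of probability at most $ne^{-m/8}$ over $\bPhi$.

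For a multi-index $\alpha$, let $T_\alpha(z)=\prod_j\cos(\alpha_j\arccos z_j)$ be the tensor Chebyshev polynomial. Our estimator takes the coordinates of $\psi_k$ to be
\[
(1-R^{-2})^{P/2}R^{-|\alpha|}T_\alpha,\qquad \alpha\in\mathbb N^{P_k},\quad 1\le|\alpha|\le\lceil\log_Rn\rceil,
\]
where $R>1$ is a constant chosen in Lemma~\ref{lem:upper}. Each site thus sends polylogarithmically many columns.

\subsection{Step 2: Matching Moments at the Central Server}

Fix an order $d$. Let $\mathcal I_d$ contain the nonzero $\alpha\in\mathbb N^{P+1}$ whose support meets at most $d$ sites. For a law $p$ of one record, put $\omega_\alpha(p)=E_pT_\alpha(D_1)$, and define
\[
\rho(\omega,\omega')=\sum_{\alpha\in\mathcal I_d}R^{-2|\alpha|}|\omega_\alpha-\omega'_\alpha|.
\]
The server proceeds as follows.
\begin{enumerate}
\item Estimate the moments by $\widehat\omega$, using the sample cumulants specified in the proof of Lemma~\ref{lem:upper}.
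\item From a countable $\rho$-dense subset of the model, select a law $\widehat p$ that minimizes $\rho\{\widehat\omega,\omega(p)\}$ to within $n^{-1/2}$.
\item Report the coefficient vector of $\widehat p$.
\end{enumerate}
We use this estimator to establish rates and make no claim about its computational cost.

\section{Theoretical Limits for Federated Binary Regression}\label{sec:theory}

\subsection{Motivation and Overview}

Any function $G(x)[y-F\{\eta_\theta(x)\}]$ has mean zero, whatever the feature distribution. Its mean can be computed from low-order marginals when both $G$ and $GF(\eta_\theta)$ are sums of terms involving few sites. For the logit, split the feature sites into two halves and write $\eta_\theta=\eta_1+\eta_2$ accordingly. Then
\begin{equation}\label{eq:split}
(e^{\eta_1}+e^{-\eta_2})\{y-F(\eta_\theta)\}=ye^{-\eta_2}-(1-y)e^{\eta_1},
\end{equation}
and each term on the right involves only one half. The main work is to prove that no link permits a larger saving, and that the probit permits none.

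\subsection{Notations and Framework}

We write $\|\cdot\|$ for the Euclidean norm and $\TV$ for the largest difference between the probabilities of an event. On a product of sets, $\cA_r$ is the linear span of the functions that depend on at most $r$ factors, with $\cA_r=\{0\}$ for $r<0$. We use two elementary facts.
\begin{itemize}
\item[(A1)] Differencing between two fixed values of one factor maps $\cA_r$ into $\cA_{r-1}$ on the remaining factors.
\item[(A2)] Let $\nabla_kG$ be $G$ minus its value with the $k$th argument reset to a base point $0$, and let $\nabla_J=\prod_{k\in J}\nabla_k$. If $\nabla_JG=0$ whenever $|J|=r+1$, then $G\in\cA_r$. To see this, expand $G=\prod_k\{\nabla_k+(1-\nabla_k)\}G$.
\end{itemize}

\subsection{Assumptions}\label{sec:assumptions}

\noindent\textbf{Assumption 1 (Fixed layout).} The integers $K\ge2$ and $P_1,\dots,P_K\ge2$ are fixed.

\medskip\noindent\textbf{Assumption 2 (Analytic link).} $F$ is a real-analytic distribution function on $\R$ with $F'>0$.

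\medskip\noindent\textbf{Assumption 3 (Unknown design).} The model $\cP$ consists of all laws satisfying \eqref{eq:model} with $\|\theta\|\le B$, $X\in[-1,1]^P$ and $E\{(1,X^\top)^\top(1,X^\top)\}\succeq\lambda I$. Here $B>0$ is arbitrary and $0<\lambda\le\lambda_0$, where $\lambda_0=\lambda_0(F,K,B)>0$ is fixed in the proof of Lemma~\ref{lem:pairs}.

\medskip
We say that $F$ has a \emph{light tail} if one of $F(-t)$ and $1-F(t)$ decays faster than every exponential as $t\to\infty$. The probit and complementary log-log links have this property. Constants $c,C>0$, and those implicit in $\asymp$, may depend on $F,K,P,B,\lambda$, but not on $m$ or $n$.

\subsection{Minimax Risk and Rate}

Let $\cR$ be the infimum of $\sup_{p\in\cP}E_p\|\widehat\theta-\theta(p)\|^2$ over all private one-round protocols and all estimators. Let $\cR_G$ be the corresponding infimum for the Gaussian sketch \eqref{eq:sketch}, taken over all maps $\psi_k$ with $\|\psi_k\|\le1$ and all estimators that see $\bPhi$. Define
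\[
\epsilon_d^2=\min\Big\{1,\ \frac1m\Big(\frac nm\Big)^{d-2}\Big\}.
\]
Finally, let $d(F,K)$ be the least $d$ such that any two laws in $\cP$ with the same $d$-site marginals have the same $\theta$.

\subsection{Main Results}

We first state four lemmas. Call a pair of integers $(K,r)$ with $0\le r<K$ \emph{rigid} if $2r<K$ or if $F$ has a light tail.

\begin{lemma}[Absence of low-order estimating functions]\label{lem:rigid}
Let Assumption 2 hold and let $(K,r)$ be rigid, with any $K\ge1$. For every sufficiently large integer $q$ and almost every $(\eta,h)\in\R^2$, the function $f(a)=F(\eta+h\sum_ka_k)$ on $\{-q,\dots,q\}^K$ has the following property: if $G\in\cA_r$ and $fG\in\cA_{K-1}$, then $G=0$.
\end{lemma}

Just beyond the rigid range, estimating functions such as \eqref{eq:split} can exist without identifying every coefficient. The next lemma covers these borderline orders as well.

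\begin{lemma}[Different coefficients with equal marginals]\label{lem:pairs}
Let Assumptions 1--3 hold. Let $d=d_K$, or let $d=K$ and $F$ have a light tail. There is a finite product set, with one factor per site, such that for every sufficiently small $t>0$ it supports two laws $p_t,p_t'\in\cP$ that give each of its points mass at least $c$, have the same $(d-1)$-site marginals, and satisfy
\[
\|p_t-p_t'\|_1\le Ct,\qquad \|\theta(p_t)-\theta(p_t')\|\ge t.
\]
\end{lemma}

\begin{lemma}[Information in the messages]\label{lem:info}
Let $p,p'$ be laws on a fixed finite product set, with all masses at least $c$ and the same $(d-1)$-site marginals. Let $Q,Q'$ be the resulting laws of the server's observations.
\begin{enumerate}
\item[(a)] If $d\ge2$, every private protocol satisfies $\TV(Q,Q')\le C\|p-p'\|_1/\epsilon_d$.
\item[(b)] If $d\ge3$, the Gaussian sketch \eqref{eq:sketch}, with $\bPhi$ observed, satisfies $\TV(Q,Q')\le\frac14+C\|p-p'\|_1/\epsilon_{d+1}$.
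\end{enumerate}
\end{lemma}

\begin{lemma}[Stability and moment estimation]\label{lem:upper}
Let Assumptions 1--3 hold. Let $d=K$, or let $d=d_K$ and $F$ be logistic. For $R>1$ sufficiently close to $1$:
\begin{enumerate}
\item[(a)] $\|\theta(p)-\theta(p')\|\le C\rho\{\omega(p),\omega(p')\}$ for all $p,p'\in\cP$.
\item[(b)] The server can compute $\widehat\omega$ such that $\sup_{p\in\cP}E_p\,\rho\{\widehat\omega,\omega(p)\}^2$ is at most $C\epsilon_d^2$ for the block sketch, and at most $C\epsilon_{d+1}^2$ for the Gaussian sketch with $\bPhi$ observed.
\end{enumerate}
\end{lemma}

\begin{theorem}[Order of identification]\label{thm:order}
Under Assumptions 1--3,
\[
\min\{K,\lceil K/2\rceil+2\}\le d(F,K)\le K.
\]
The lower bound is attained by the logit link. The upper bound is attained by every link with a light tail.
\end{theorem}

\begin{theorem}[Minimax rate over all private one-round protocols]\label{thm:rate}
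Under Assumptions 1--3, for all $1\le m\le n$,
\[
c\,\epsilon_{d_K}^2\le\cR\le C\epsilon_K^2.
\]
For the logit link, $\cR\asymp\epsilon_{d_K}^2$. For every link with a light tail, $\cR\asymp\epsilon_K^2$. The block sketch attains the upper bounds.
\end{theorem}

\noindent\textbf{Remark.} For these links, put $d=d(F,K)$. Uniformly consistent estimation is then possible if and only if $m/n^{1-1/(d-1)}\to\infty$. The thresholds for $m$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|cccccc|}
\hline
Feature sites $K$ & 2 & 3 & 4 & 6 & 10 & 20\\
\hline
Logit & $1$ & $n^{1/2}$ & $n^{2/3}$ & $n^{3/4}$ & $n^{5/6}$ & $n^{10/11}$\\
Probit & $1$ & $n^{1/2}$ & $n^{2/3}$ & $n^{4/5}$ & $n^{8/9}$ & $n^{18/19}$\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Remark.} Sparsity does not remove the obstruction. The laws in Lemma~\ref{lem:pairs} have at most $2K$ nonzero slopes. Their remaining features are independent signs, which can be counted as private randomness of the sites. The lower bounds in Theorem~\ref{thm:rate} therefore hold with constants independent of $P$, even if only $2K$ slopes may be nonzero.

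\medskip
The last result concerns the sketching matrix of \emph{BayesVFLReg} itself, which \citet{halverson} do not share with the server.

\begin{theorem}[The Gaussian sketch]\label{thm:gauss}
Let Assumptions 1--3 hold with $K\ge3$.
\begin{enumerate}
\item[(a)] We have $c\,\epsilon_{d_K+1}^2\le\cR_G\le C\epsilon_{K+1}^2$. For the logit link, $\cR_G\asymp\epsilon_{d_K+1}^2$. For every link with a light tail, $\cR_G\asymp\epsilon_{K+1}^2$.
\item[(b)] If $\bPhi$ is withheld from the server, every estimator has maximum risk at least $c$ for all large $n$. This holds for every $m$ and all maps $\psi_k$, with or without the noise $W_k$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Replacing $n$ by $m$ suffices for linear regression because two-site marginals identify its coefficients. For binary regression with an unknown design and three or more feature sites, no one-round protocol satisfying \eqref{eq:privacy} retains that rate when $m=o(n)$. The loss depends on the link. Among the links of Assumption 2 it is smallest for the logit and largest for the probit, and the two differ from $K=6$ onward.

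For other links and $K\ge6$, we have only placed $d(F,K)$ between $d_K$ and $K$. We have not quantified how the constants, including $\lambda_0$, depend on $K$. Interactive protocols, survival models, and posterior distributions that contract at these rates remain to be studied.

\appendix
\section{Theoretical Limits: Proofs}

\proofof{Lemma~\ref{lem:rigid}}
\noindent Until Step 5 we take $h=1$ and write $f_s=F(\eta+s)$ for $s\in\Z$. Call $G$ a \emph{solution} on a box if $G\in\cA_r$ and $fG\in\cA_{K-1}$ there.

\step{1: A one-dimensional problem.}
Let $\mathsf S$ be the shift on sequences, and let $\tau_1,\dots,\tau_K$ be nonzero complex numbers. We claim that $g:\Z\to\C$ vanishes if
\begin{equation}\label{eq:rec}
\prod_{k\in J}(\tau_k\mathsf S-1)g=0\ \text{ for all }|J|=r+1,\qquad \prod_{k=1}^K(\tau_k\mathsf S-1)(fg)=0.
\end{equation}
Both $g$ and $fg$ are exponential polynomials, that is, finite sums $\sum_z\pi_z(s)z^s$ with polynomials $\pi_z$ and bases $z\ne0$.

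Suppose that $F$ has a light tail. Then one of the exponential polynomials $fg$ and $(1-f)g$ decays faster than every exponential in one direction. A sufficiently long vector of its consecutive values evolves by a fixed invertible matrix, so it must vanish identically. Since $0<f_s<1$, we get $g=0$.

Suppose instead that $2r<K$ and $g\ne0$. If the base $z$ occurs in $g$, then every $J$ of size $r+1$ contains an index with $\tau_k=1/z$. So at least $K-r>K/2$ of the $\tau_k$ equal $1/z$, and only one base can occur. After scaling, $g_s=z^s\pi(s)$ with $\pi$ monic, of degree $j$ say. Then $u_s=f_s\pi(s)$ is an exponential polynomial such that
\[
u_s/s^j\to1\quad(s\to+\infty),\qquad u_s/s^j\to0\quad(s\to-\infty).
\]
By the Chinese remainder theorem, choose a polynomial $H$ that equals $1$ to high order at $1$ and vanishes to high order at every other base of $u$. Then $H(\mathsf S)u$ is a polynomial in $s$. Since $H(1)=1$, its ratio to $s^j$ also tends to $1$ at $+\infty$ and to $0$ at $-\infty$. No polynomial behaves in this way, which proves the claim.

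\step{2: Vanishing at the center of a box.}
Identify the finitely supported complex measures on $\Z^K$ with $\mathcal M=\C[t_1^{\pm1},\dots,t_K^{\pm1}]$, the point mass at $a$ being $t^a$. Put $\tau_k=t_k/t_1$ and $\mathcal O=\C[\tau_2^{\pm1},\dots,\tau_K^{\pm1}]$. Then $\mathcal M$ is a free $\mathcal O$-module with basis $\{t_1^s:s\in\Z\}$. Weighting a measure by $f$ is the $\mathcal O$-linear map $\mathsf F$ given by $\mathsf Ft_1^s=f_st_1^s$. Let $\mathcal N$ be the complex span of
\begin{equation}\label{eq:gens}
t^a\prod_{k\in J}(t_k-1)\quad\text{and}\quad \mathsf F\Big\{t^a\prod_{k=1}^K(t_k-1)\Big\},\qquad a\in\Z^K,\ |J|=r+1.
\end{equation}
This is an $\mathcal O$-submodule. As a polynomial in $t_1$, the product $\prod_{k\in J}(\tau_kt_1-1)$ has units of $\mathcal O$ as its leading and constant coefficients. Hence $\mathcal M/\mathcal N$ is generated over $\mathcal O$ by $1,t_1,\dots,t_1^r$.

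A nonzero finitely generated $\mathcal O$-module has a quotient $\mathcal O/\mathfrak m$ with $\mathfrak m$ maximal. By the Nullstellensatz, this quotient is $\C$, with each $\tau_k$ acting as a nonzero scalar. If $\mathcal M/\mathcal N$ were nonzero, the images $g_s$ of $t_1^s$ in such a quotient would form a nonzero sequence satisfying \eqref{eq:rec}. Step 1 therefore gives $\mathcal N=\mathcal M$.

In particular, the point mass at the origin is a finite linear combination of the measures \eqref{eq:gens}. By (A1), each of these measures annihilates every solution on a box containing its support. So for each $\eta$ there is an $L$ such that every solution on $\{-L,\dots,L\}^K$ vanishes at the origin. The same then holds for larger $L$.

\step{3: A common box size.}
For fixed $L$, the solutions form the kernel of a matrix whose entries are analytic in $\eta$. They all vanish at the origin exactly when appending the row for evaluation at the origin leaves the rank unchanged. Each of these two ranks is constant outside a countable set of $\eta$.

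Let $\mathcal E$ be the union of these countable sets over all $L$ and all rigid pairs $(K',r')$ with $K'\le K$. Apply Step 2 at one point outside $\mathcal E$. This gives a single $L$ that works for all these pairs and all $\eta\notin\mathcal E$. Fix $\eta_*\notin\mathcal E+\Z$. At $\eta=\eta_*$, the conclusion of Step 2 now holds with this $L$ for boxes with any integer center, and after any integer shift of $\eta_*$.

\step{4: Vanishing up to the boundary.}
Let $q\ge KL$, and let $G$ be a solution on $\{-q,\dots,q\}^K$ at $\eta=\eta_*$. We prove by induction on $j=0,\dots,K$ that
\[
G(a)=0\quad\text{if, for some $J$ with $|J|=j$, we have }|a_k|\le q-(j+1)L\text{ for all }k\notin J.
\]
Fix $J$ and $a_J$, and let the other coordinates range over $|a_k|\le q-jL$. By the induction hypothesis, $G$ vanishes there once any coordinate in $J$ is reset to $0$. Thus $G=\nabla_JG$ and $fG=\nabla_J(fG)$ on this box; for $j=0$ this is trivial. By (A1), these functions belong to $\cA_{r-j}$ and $\cA_{K-j-1}$, respectively, in the $K-j$ free coordinates.

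If $j>r$, then $G=0$ on the box. Otherwise $(K-j,r-j)$ is rigid, and Step 3 shows that $G$ vanishes at all points at least $L$ from the boundary of the box. This completes the induction. The case $j=K$ gives $G=0$.

\step{5: Generic parameters.}
For $q\ge KL$, the matrix defining the solutions on $\{-q,\dots,q\}^K$ is analytic in $(\eta,h)$ and has full column rank at $(\eta_*,1)$. One of its maximal minors is therefore a nonzero analytic function on $\R^2$, and it is nonzero almost everywhere. \hfill$\blacksquare$

\proofof{Lemma~\ref{lem:pairs}}
\noindent Put $r=d-2$, so that $0\le r\le K-2$. Give each feature site $k$ a variable
\[
(a_k,v_k)\in\{-q,\dots,q\}\times\{-V,\dots,V\},
\]
regarded as one factor. Define
\[
f=F\Big(\eta+h\sum_ka_k\Big),\qquad \ell=\sum_kv_k-\frac12,\qquad \mathcal V=\{G\in\cA_r:fG\in\cA_{K-1}\}.
\]
Choose $q$ large enough for Lemma~\ref{lem:rigid} to apply to all rigid pairs $(K',r')$ with $K'\le K$. Then choose $(\eta,h)$ with $\eta^2+Kq^2h^2\le B^2/4$ such that its conclusion holds for all these pairs at $(\eta+sh,h)$, for every $s\in\Z$. The last requirement excludes only a null set. In Steps 1--3 we choose $V\ge1$ so that
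\begin{equation}\label{eq:sign}
G\in\mathcal V\ \text{ and }\ G\ell\ge0\text{ everywhere}\quad\Longrightarrow\quad G=0.
\end{equation}
If $(K,r)$ is rigid, this follows for $V=1$ by fixing $v$ and applying Lemma~\ref{lem:rigid}. Otherwise $d=d_K$ and $K\le2r\le K+1$. Since $r\le K-2$, we then have $r\ge2$ and $K\ge4$, and both $(K-2,r-2)$ and $(K,r-1)$ are rigid. Consider this case, and let $G$ satisfy the premise of \eqref{eq:sign}.

\step{1: $G$ is additive in $v$.}
Take a mixed difference of $G$ in $v_j$ and $v_k$, where $j\ne k$. Hold $a_j$, $a_k$ and all other coordinates of $v$ fixed. By (A1), the result lies in $\cA_{r-2}$ as a function of the remaining $K-2$ coordinates of $a$. Since $f$ does not depend on $v$, its product with $f$ lies in $\cA_{K-3}$. It vanishes by Lemma~\ref{lem:rigid}. By (A2),
\[
G(a,v)=g_0(a)+\sum_{k=1}^Kg_k(a,v_k).
\]

\step{2: The increments cannot be nearly equal unless they vanish.}
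Put $c_k(a)=g_k(a,V)-g_k(a,-V)$. Let $\mathcal C_k$ be the space of functions $u(a)$ such that $fu\in\cA_{K-1}$ and $u$ is a sum of terms each depending on $a_k$ and at most $r-1$ other coordinates. Differencing in $v_k$ removes the terms of $G$ that do not involve site $k$, so $c_k\in\mathcal C_k$.

If $u$ belongs to every $\mathcal C_k$ and $|J|=r$, choosing $k\notin J$ shows that $\nabla_Ju=0$. Then $u\in\cA_{r-1}$ by (A2), and $u=0$ by Lemma~\ref{lem:rigid}. Thus $\max_{j,k}\|c_j-c_k\|_\infty$ is a norm on the finite-dimensional space $\mathcal C_1\times\dots\times\mathcal C_K$. This space does not depend on $V$, so there is a $C_0$ independent of $V$ with
\begin{equation}\label{eq:norm}
\max_k\|c_k\|_\infty\le C_0\max_{j,k}\|c_j-c_k\|_\infty.
\end{equation}

\step{3: The sign condition makes them nearly equal.}
Fix $a$ and suppress it from the notation. We have $G(v)\le0\le G(v')$ whenever $\sum_kv_k=0$ and $\sum_kv_k'=1$. Apply this with all but three coordinates equal to zero, and write $\delta=g_3(1)-g_3(0)$:
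\[
\begin{array}{lll}
v=(s,-s,0), & v'=(s+1,-s,0): & g_1(s)\le g_1(s+1);\\[2pt]
v=(\pm V,\mp V,0), & v'=(\mp V,\pm V,1): & |c_1-c_2|\le\delta;\\[2pt]
v=(s,-s-1,1), & v'=(s+2,-s-1,0): & \delta\le g_1(s+2)-g_1(s).
\end{array}
\]
Summing the third line over $s=-V,-V+2,\dots,V-2$ gives $V\delta\le c_1$. Hence $|c_1-c_2|\le c_1/V$. The same holds for every pair of sites and every $a$.

Take $V>C_0$. Then \eqref{eq:norm} forces every $c_k$ to vanish. Each $g_k$ is monotone by the first line, so $G$ does not depend on $v$. Since $\ell$ takes both signs, $G=0$. This proves \eqref{eq:sign}.

\step{4: Construction of the two designs.}
Stiemke's theorem \citep{stiemke} states that a subspace of $\R^N$ containing no nonzero nonnegative vector is orthogonal to some strictly positive vector. By \eqref{eq:sign} it applies to $\ell\mathcal V$. So there is a function $\nu>0$ on the grid with
\[
\ell\nu\in\mathcal V^\perp=\cA_r^\perp+f\cA_{K-1}^\perp.
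\]
Choose $\sigma\in\cA_{K-1}^\perp$ with $\ell\nu+f\sigma\in\cA_r^\perp$. For $t>0$, put
\[
f_t=F\Big(\eta+h\sum_ka_k+t\ell\Big),\qquad \mu_t'=\frac{t\ell\nu}{f_t-f},\qquad \mu_t=\mu_t'-t\sigma.
\]
The denominator is nonzero because $\ell$ never vanishes. As $t\to0$, both measures converge to $\nu/F'(\eta+h\sum_ka_k)$, which is positive. Moreover,
\begin{equation}\label{eq:match}
\mu_t'-\mu_t=t\sigma\in\cA_{K-1}^\perp,\qquad f_t\mu_t'-f\mu_t=t(\ell\nu+f\sigma)\in\cA_r^\perp.
\end{equation}
In particular the two measures have the same total mass, and we divide both by it.

Let $p_t$ have design $\mu_t$ and success probability $f$. Let $p_t'$ have design $\mu_t'$ and success probability $f_t$. By \eqref{eq:match}, the laws agree on any $K-1$ feature sites, and on the response together with any $r$ feature sites. Hence all their $(d-1)$-site marginals agree. For small $t$ their masses are bounded below, and $\|p_t-p_t'\|_1\le Ct$.

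\step{5: Membership in $\cP$.}
Take $a_k/q$ and $v_k/V$ as the first two features of site $k$. Let any further features be independent uniform signs with coefficient zero. Then
\[
\|\theta(p_t)\|\le B/2,\qquad \|\theta(p_t')-\theta(p_t)\|=t(KV^2+1/4)^{1/2}.
\]
No nonzero affine function vanishes on the grid, and all masses are bounded below. So the eigenvalue condition holds with some $\lambda_0>0$, uniformly for small $t$. \hfill$\blacksquare$

\proofof{Lemma~\ref{lem:info}}
\noindent Write $\gamma=m/n$. Fix the seed; we average the resulting bounds over it.

\step{1: Latent records.}
Let $H_k$ be the kernel that replaces the value at site $k$ by a uniform draw with probability $\beta$, and otherwise keeps it. The inverse matrix $H_k^{-1}$ preserves total mass and tends to the identity as $\beta\to0$. For a small constant $\beta>0$, applying $\bigotimes_kH_k^{-1}$ to $p$ and $p'$ therefore gives probability laws $\tilde p$ and $\tilde p'$. Their difference $\sigma=\tilde p'-\tilde p$ has zero $(d-1)$-site marginals, and $\|\sigma\|_1\le C\|p-p'\|_1$.

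For $s\in[0,1]$, draw latent records $\tilde D_i$ i.i.d.\ from $\tilde p+s\sigma$ and pass each component through $H_k$ to obtain the data. Let $Q_s$ be the law of the messages, so that $Q_0=Q$ and $Q_1=Q'$. Given $\tilde D$, all the $D_i^{(k)}$ are independent, and so are the messages of different sites.

\step{2: Differentiation along the path.}
Let $q_k(\cdot\mid\tilde D)$ be the conditional density of $M_k$. These densities are mutually absolutely continuous because $H_k>0$. For a possible record $a$, let $1+\zeta_{ki}(a_k)$ be the factor by which $q_k(M_k\mid\tilde D)$ changes when $\tilde D_i^{(k)}$ is replaced by $a_k$. The product rule shows that the derivative in $s$ of the density of $Q_s$ is the average over $\tilde D$ of $U\prod_kq_k(M_k\mid\tilde D)$, where
\[
U=\sum_{i=1}^n\sum_a\sigma(a)\prod_{k=0}^K\{1+\zeta_{ki}(a_k)\}=\sum_a\sigma(a)\sum_{|J|\ge d}\ \sum_{i=1}^n\prod_{k\in J}\zeta_{ki}(a_k).
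\]
The terms with $|J|<d$ vanish because the corresponding marginals of $\sigma$ are zero. It follows that $\TV(Q,Q')\le\int_0^1E_s|U|\,ds$.

Fix $a$ and $J$, and put $\Gamma^{(k)}_{ij}=E(\zeta_{ki}\zeta_{kj}\mid\tilde D)$. Conditional independence of the messages gives
\begin{equation}\label{eq:second}
E\Big[\Big(\sum_i\prod_{k\in J}\zeta_{ki}\Big)^2\Bigm|\tilde D\Big]=\sum_{i,j}\prod_{k\in J}\Gamma^{(k)}_{ij}.
\end{equation}

\step{3: Part (a).}
By Bayes' formula, $\zeta_{ki}=E(\xi_{ki}\mid M_k,\tilde D)$, where
\[
\xi_{ki}=\frac{H_k(D_i^{(k)}\mid a_k)}{H_k(D_i^{(k)}\mid\tilde D_i^{(k)})}-1.
\]
Given $\tilde D$, these variables are independent, centered and bounded by a constant. Jensen's inequality therefore gives $0\preceq\Gamma^{(k)}\preceq CI$.

The bound \eqref{eq:privacy} applies to the conditional law of the records given $\tilde D$. Together with Pinsker's inequality it gives $\Gamma^{(k)}_{ii}\le C\gamma$. Consequently
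\[
|\Gamma^{(k)}_{ij}|\le C\gamma,\qquad \|\Gamma^{(k)}\|_F^2\le C\operatorname{tr}\Gamma^{(k)}\le Cn\gamma.
\]
In \eqref{eq:second}, apply the Cauchy--Schwarz inequality to two factors and bound the others entrywise. The result is at most $Cn\gamma^{d-1}\le C/\epsilon_d^2$. Taking square roots and summing over $a$ and $J$ proves (a).

\step{4: Part (b).}
The Gaussian noise already makes the message densities positive. We may therefore use Step 2 with $\tilde D=D$ and $\sigma=p'-p$. Put $\delta_i=\psi_k(a_k)-\psi_k(D_i^{(k)})$, so that $\|\delta_i\|\le2$. The Gaussian likelihood ratio gives
\[
\Gamma^{(k)}_{ij}=\exp\{\langle\phi_i,\phi_j\rangle\langle\delta_i,\delta_j\rangle\}-1.
\]
The event $\max_i\|\phi_i\|^2\le8$ fails with probability at most $n(\sqrt2e^{-2})^n\le1/4$, by a Chernoff bound. On this event, \eqref{eq:second} is at most $C\sum_{i,j}|\langle\phi_i,\phi_j\rangle|^d$. Separating the diagonal terms,
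\[
E\sum_{i,j}|\langle\phi_i,\phi_j\rangle|^d\le C\big(n\gamma^d+n^{2-d}m^{d/2}\big)=C\big\{n\gamma^d+n^{(3-d)/2}(n\gamma^d)^{1/2}\big\}\le C/\epsilon_{d+1}^2,
\]
because $d\ge3$. Averaging over $\bPhi$ proves (b). \hfill$\blacksquare$

\proofof{Lemma~\ref{lem:upper}}
\step{1: Part (a).}
Consider the vector function
\[
u_\theta(y,x)=(1,x^\top)^\top w_\theta(x)\,[y-F\{\eta_\theta(x)\}].
\]
If $d=K$, take $w_\theta=1$. Otherwise $F$ is logistic and $d=\lceil K/2\rceil+2$, and we take $w_\theta=e^{\eta_1}+e^{-\eta_2}$ as in \eqref{eq:split}. In both cases each coordinate of $u_\theta$ is a sum of terms involving at most $d$ sites. Its Chebyshev expansion is thus supported on $\mathcal I_d\cup\{0\}$.

The functions $u_\theta$, $\|\theta\|\le B$, are holomorphic and uniformly bounded on a fixed complex neighborhood of $[-1,1]^{P+1}$. Substitute $(z_j+z_j^{-1})/2$ for each variable and apply Cauchy's estimate on $|z_j|=R^2$. For $R$ close to $1$, this bounds the Chebyshev coefficients by $CR^{-2|\alpha|}$.

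Write $\theta=\theta(p)$ and $\theta'=\theta(p')$. Since $E_pu_\theta=0$, we obtain $\|E_{p'}u_\theta\|\le C\rho\{\omega(p),\omega(p')\}$. Also, $w_\theta$ and $F'$ are bounded below on the relevant compact sets, so
\[
(\theta'-\theta)^\top E_{p'}u_\theta=E_{p'}\big[w_\theta\,(\eta_{\theta'}-\eta_\theta)\{F(\eta_{\theta'})-F(\eta_\theta)\}\big]\ge c\lambda\|\theta'-\theta\|^2.
\]
The two bounds prove (a).

\step{2: Reduction of (b) to cumulants.}
Let $\epsilon$ denote $\epsilon_d$ for the block sketch and $\epsilon_{d+1}$ for the Gaussian sketch. By Minkowski's inequality, it suffices to estimate each $\omega_\alpha$ with $L^2$ error at most $CR^{|\alpha|}\epsilon$. Since $\epsilon\ge n^{-1/2}$, the estimate $0$ does this if $\epsilon=1$ or $|\alpha|>\lceil\log_Rn\rceil$.

In the remaining case, select from each of the $l\le d$ sites involved in $\alpha$ the corresponding coordinate of $\psi_k$. This gives i.i.d.\ vectors $\xi_i\in[-1,1]^l$ with
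\[
E\prod_{j=1}^l\xi_{ij}=(1-R^{-2})^{lP/2}R^{-|\alpha|}\omega_\alpha.
\]
The server observes $Z=\bPhi\Xi+W$, where $\Xi$ has rows $\xi_i^\top$. It is enough to estimate the joint cumulant of each subset of the $l$ coordinates with $L^2$ error $C\epsilon$. Indeed, we may clip these estimates to a fixed interval containing the true values and insert them in the moment--cumulant formula, which is Lipschitz on bounded sets.

Below, $O(\cdot)$ denotes a bound in each $L^s$ with $s<\infty$. For $N$ i.i.d.\ vectors whose central moments of each order are bounded by constants, the cumulants of the empirical law differ from the true cumulants by $O(N^{-1/2})$. This follows, after centering, from the Marcinkiewicz--Zygmund and H\"older inequalities, since cumulants are polynomials in moments.

\step{3: The block sketch.}
The $m$ rows of $Z$ are i.i.d., and their central moments are bounded uniformly in $b$. The joint cumulant of $j$ distinct coordinates is $b^{1-j/2}$ times that of $\xi_1$; the centered, independent noise coordinates contribute nothing. Multiplying the empirical cumulant by $b^{j/2-1}$ gives error $O(b^{j/2-1}m^{-1/2})=O(\epsilon_d)$.

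\step{4: The Gaussian sketch.}
Given $\Xi$, the rows of $Z$ are i.i.d.\ $N(0,\Sigma)$, where $\Sigma=I+\Xi^\top\Xi/n$ satisfies $I\preceq\Sigma\preceq(l+1)I$. Hence $Z^\top Z/m-I$ estimates the second moments with error $O(m^{-1/2})$. For cumulants of order $j\ne2$, use the empirical cumulants of the $n$ rows of $(n/m)\bPhi^\top Z$.

Let $(\bPhi',Z')$ be a conditionally independent copy of $(\bPhi,Z)$ given $\Xi$. The Gaussian residual $\bPhi^\top-n^{-1}\Xi\Sigma^{-1}Z^\top$ is independent of $Z$ given $\Xi$. Replacing it by its copy shows that $(n/m)\bPhi^\top Z$ has the law of
\[
\Xi A+\frac nm\bPhi'^{\top}Z=\Xi A+\sqrt{n/m}\,\Upsilon L,
\]
where
\[
A=\frac{\Sigma^{-1}(Z-Z')^\top Z}{m}=I+O(m^{-1/2}),\qquad L=\Big(\frac{Z^\top Z}m\Big)^{1/2}=O(1).
\]
Here $\Upsilon$ is an $n\times l$ standard Gaussian matrix independent of $(\Xi,Z)$, defined on an enlarged probability space if $L$ is singular.

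The rows of $[\Xi:\Upsilon]$ are i.i.d. For $j\ne2$, their empirical cumulant tensor of order $j$ equals the cumulant tensor of $\xi_1$, padded with zeros, plus $O(n^{-1/2})$. Empirical cumulants transform multilinearly under any linear map, including one that depends on the sample. By H\"older's inequality, the error of our estimate is
\[
O\big\{m^{-1/2}+(n/m)^{j/2}n^{-1/2}\big\}=O(\epsilon_{d+1}).
\]
The first and second moments give the cumulants of order two. \hfill$\blacksquare$

\proofof{Theorem~\ref{thm:order}}
\noindent Lemma~\ref{lem:pairs} gives $d(F,K)\ge d_K$ for every link, and $d(F,K)\ge K$ for links with a light tail. Laws with the same $d$-site marginals are at $\rho$-distance zero. Lemma~\ref{lem:upper}(a) therefore gives $d(F,K)\le K$ for every link, and $d(F,K)\le d_K$ for the logit. \hfill$\blacksquare$

\proofof{Theorem~\ref{thm:rate}}
\noindent Take the laws of Lemma~\ref{lem:pairs} with $t$ a small constant multiple of $\epsilon_d$. Lemma~\ref{lem:info}(a) gives $\TV(Q,Q')\le1/2$. By Le Cam's two-point inequality, the maximum risk is at least
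\begin{equation}\label{eq:lecam}
\tfrac18\|\theta(p_t)-\theta(p_t')\|^2\{1-\TV(Q,Q')\},
\end{equation}
which is at least $c\,\epsilon_d^2$. Conversely, the estimator of Section~\ref{sec:method} satisfies
\[
\rho\{\omega(\widehat p),\omega(p)\}\le2\rho\{\widehat\omega,\omega(p)\}+n^{-1/2}.
\]
Lemma~\ref{lem:upper} then gives the upper bounds. \hfill$\blacksquare$

\proofof{Theorem~\ref{thm:gauss}}
\noindent Since $K\ge3$, we have $d_K\ge3$. Part (a) follows from the preceding proof, with $\epsilon_{d+1}$ in place of $\epsilon_d$ and Lemma~\ref{lem:info}(b) in place of Lemma~\ref{lem:info}(a).

For (b), fix one pair $p=p_t$, $p'=p_t'$ from Lemma~\ref{lem:pairs}, supported on $S$ points, say. Its two-site marginals agree. Let $\mathbf n\in\Z^S$ be the vector of counts of the records, and let $A$ be the integer matrix that maps it to all two-site tables. Given the data, the rows of the pooled sketch are i.i.d.\ centered Gaussian vectors whose covariance is a function of $A\mathbf n$. The server's observation thus depends on the data only through $A\mathbf n$.

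We have $p'-p\in\ker A$, and the integer points of $\ker A$ form a lattice of full rank in that space. Choose such a point $z_n=n(p'-p)+O(1)$. Its coordinates sum to zero. Compare the law of $\mathbf n$ under $p$ with the law of $\mathbf n-z_n$ under $p'$. By Stirling's formula, for large $n$ both give mass at least $cn^{-(S-1)/2}$ to every integer vector with sum $n$ within distance $\sqrt n$ of $np$. There are at least $cn^{(S-1)/2}$ such vectors, so the two laws are at total variation distance at most $1-c$.

Since $A(\mathbf n-z_n)=A\mathbf n$, the same bound holds for the server's observations. As $t$ is fixed, \eqref{eq:lecam} completes the proof. \hfill$\blacksquare$

\end{document}
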